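# The optimal speedup from uploading noisy quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving an experimental quantum state into an error-correcting code before processing it can save exponentially many samples, even though the encoding step is noisy. Here we determine this saving, to leading order in the noise, for estimating $\operatorname{tr}(O\rho^k)$ on an arbitrary $n$-qubit state, for every $k\ge2$. A learner that uploads at noise rate $\eta$ has sample complexity $\exp[(3/2+o(1))\eta n]$. A learner that first applies one unprotected layer of gates at noise rate $\lambda$ has sample complexity $\exp[(3+o(1))\lambda n]$, even with adaptivity, gates across any number of copies, and unlimited quantum memory. Uploading therefore wins exponentially at weak noise whenever $\eta/\lambda$ is a constant below $2$, and the constant $2$ is optimal. The previous separation, due to Kannan, Putterman and Cotler, held up to $19/12$, for a promise problem and against three-copy learners without quantum memory.

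## I. Introduction

A fault-tolerant processor protects quantum data only once the data is encoded. Kannan, Putterman and Cotler [1] proposed encoding each experimental state as soon as it arrives, a procedure they call *quantum uploading*. Their main multi-copy result, Theorem 3 of [1], concerns $\operatorname{tr}(\rho^3)$ and cubic observables. It states that uploading needs exponentially fewer copies than any *raw* protocol, meaning one that applies a layer of gates to the unprotected copies first. This holds even if the injection noise $\eta$ exceeds the physical noise $\lambda$ by a constant factor.

The formal version of that theorem has two restrictions. First, the raw learner handles three copies at a time and keeps only classical information between rounds. Second, the tolerated ratio $\eta/\lambda$ is $19/12$ for a particular testing problem, and the bounds of [1] give $19/16$ for estimation on arbitrary states. The first restriction matters: we will see that a raw learner with quantum memory beats the sample bounds of both uploaded algorithms in [1]. The optimal cost of each architecture was also left open.

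In this work we determine both costs to leading order in the noise, for every moment and with no limit on memory. The speedup survives, and the largest tolerable noise ratio is exactly $2$.

The proof has two main parts. For raw learners, we equip the learning tree with a potential that measures how strongly the quantum memory is correlated with additional clean copies. For uploaded learners, we construct a collective estimator that inverts the noise and then uses the noisy state itself as a filter to suppress the resulting fluctuations.

## II. Raw and Uploaded Experiments

Let $\mathcal D_\lambda(X)=(1-\lambda)X+\lambda\operatorname{tr}(X)I/2$ be the single-qubit depolarizing channel. The task is to estimate $\operatorname{tr}(O\rho^k)$ to additive error $\epsilon$, with probability at least $2/3$, for every $n$-qubit state $\rho$. Noise rates are known.

Fault-tolerant injection reduces the effect of noise to a single input channel [1–3]. As in [1], an *uploaded* learner therefore receives copies of $\mathcal D_\eta^{\otimes n}(\rho)$ and processes them perfectly. Its optimal number of copies is $N_{\rm inj}(\eta)$.

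A *raw* learner works in rounds. In each round it requests some copies, which undergo $\mathcal D_\lambda$ on every qubit, then a layer of two-qubit gates of its choice, and then $\mathcal D_\lambda$ again. All later processing is perfect. The learner may request any number of copies per round, keep a quantum memory of any size, and measure that memory to choose its next layer. Its optimal number of copies is $N_{\rm raw}(\lambda)$.

## III. Optimal Speedups for Noisy Experiments

### A. Moment observables

**Theorem 1** (Optimal uploading speedup, informal). *Fix $k\ge2$ and a sufficiently small constant $\epsilon$. Let $O$ be the identity or any Pauli string. Up to factors polynomial in $n$,*
$$N_{\rm inj}(\eta)=e^{(3/2+o(1))\eta n},\qquad N_{\rm raw}(\lambda)=e^{(3+o(1))\lambda n},$$
*where $o(1)$ vanishes with the noise rate, uniformly in $n$. Hence, for $\eta=c\lambda$ with $c$ fixed,*
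$$\frac{N_{\rm raw}}{N_{\rm inj}}=\exp\Big[\Big(\tfrac32(2-c)+o(1)\Big)\lambda n+O(\log n)\Big].$$
*For $\eta\ge2\lambda-\lambda^2$ there is no speedup at any $n$.*

The table compares this with [1]. Exponents are $\frac1n\ln N$ to first order in the noise.

| | Raw learner | Task | Uploaded exponent | Raw exponent | Speedup for $\eta/\lambda$ below |
|---|---|---|---|---|---|
| [1] | three copies, no memory | promise test, $k=3$ | $\le 9\eta/2$ | $\ge57\lambda/8$ | $19/12$ |
| [1] | three copies, no memory | all states, $k=3$ | $\le6\eta$ | $\ge57\lambda/8$ | $19/16$ |
| Here | any block size and memory | all states, $k\ge2$ | $=3\eta/2$ | $=3\lambda$ | $2$ (optimal) |

### B. Origin of the exponents

A copy escapes all Pauli errors with probability about $e^{-3\eta n/4}$. The uploaded cost is the inverse square of this probability, and its exponent does not grow with $k$. It is lower than the cost of some *linear* observables: distinguishing the states $(I\pm Z^{\otimes n})/2^n$ takes about $e^{2\eta n}$ copies.

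A raw learner whose gates are all the identity sees noise of rate about $2\lambda$, which gives the exponent $3\lambda$. Our lower bound shows that no other choice of gates helps at leading order. A gate can lower the weight of particular Pauli strings, but the correlations between distinct copies are spread over almost all strings.

## IV. Discussion

To leading order, one unprotected layer squares the sample complexity of moment estimation. Uploading is worthwhile as long as it is less noisy than the two exposures it replaces.

These results concern sample complexity only. Our estimator measures exponentially many copies jointly, and we do not claim that it is computationally efficient. The uploaded bounds are explicit at every noise rate; at $\eta=10^{-2}$ they place the exponent between $1.5\eta$ and $1.7\eta$. The raw lower bound has an unoptimized correction $160\lambda^{3/2}$, so it is informative only at very weak noise. As in Definition 1 below and in the three-copy model of [1], the exposed layer acts only on data qubits. Allowing ancillas in that layer, and finding the exact exponents at finite noise, remain open.

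---

# Supplemental Material

## S1. Related Work

**Noise-aware quantum learning.** Cotler, Gong and Kannan [4] showed that one layer of depolarizing noise makes two-copy purity testing exponentially costly. The comparison between raw and uploaded learners is from [1], which is the closest work to ours and the source of both models. Li, Ye and Deng [5] study noise-robust memory advantages for shallow sources, a different question from worst-case estimation.

**Lower bounds with memory.** Learning trees, and the comparison of a Haar-random state with the maximally mixed state, are standard [6]. Ref. [1] controls each node of the tree by a Hilbert–Schmidt norm. Our potential extends that second-moment approach to persistent memory. Tao and Shen [7] treat persistent memory by a different backward induction, with bounds that depend on the memory dimension.

**Moments from noisy copies.** Zhao et al. [8] optimize protocols that recover $\operatorname{tr}\rho^k$ from $k$ noisy copies at a time. Huggins et al. [9] observed that measuring many copies collectively reduces the variance of virtual distillation. General exponential lower bounds for error mitigation appear in [10, 11]. The noise-inverted swap used below is the Hamiltonian of Wei et al. [12], whose cost bound involves its squared operator norm, about $e^{3\eta n}$. Our filter is a non-unitary version of density-matrix exponentiation [13]. The new ingredients in our upper bound are the variance estimate for their combination and the extraction of a trace without a dimension factor.

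## S2. Preliminaries

### 1. Learning models and standard tools

Throughout, $d=2^n$, $k\ge2$, and $O$ is Hermitian with $\|O\|_\infty\le1$.

**Definition 1** (Raw protocol). A *raw layer* on $m$ copies is a channel
$$\Lambda=\mathcal D_\lambda^{\otimes mn}\circ\mathcal U\circ\mathcal D_\lambda^{\otimes mn},$$
where $\mathcal U$ applies one- and two-qubit unitary gates to disjoint sets of the $mn$ qubits. Idle qubits carry identity gates. A *raw protocol* is a finite rooted tree acting on a finite-dimensional, initially trivial memory. Each internal node does one of two things:

- It applies a quantum instrument to the memory and branches on the outcome.
- It appends $\Lambda(\rho^{\otimes m})$ to the memory, where $m$ and $\Lambda$ depend on the node.

At a leaf the memory is discarded and an estimate is output. The cost is the largest number of copies used along any path.

**Definition 2** (Admissible observable). Fix $c_0\in(0,1]$. We call $O$ *admissible* if it is a Pauli string or if $|\operatorname{tr}O|\ge c_0d$. Our lower bounds assume that $O$ is admissible and that $\epsilon\le c_02^{-k-2}$.

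Up to normalization, this includes the observables $I$, $Z_1$ and $I+cP$ treated in [1]. We use the inequality $4d_{\rm TV}^2\le\chi^2$ and the following two results.

**Fact 1** (Data processing [14]). *For $A,B\succeq0$ with $\operatorname{supp}A\subseteq\operatorname{supp}B$, the quantity $Q(A\|B)=\|B^{-1/4}AB^{-1/4}\|_2^2$ does not increase when one channel is applied to both arguments.*

**Fact 2** (King [15]). *For every $n$-qubit state $\omega$, every $\lambda\in[0,1]$ and every $p\ge1$,*
$$\operatorname{tr}\big[\mathcal D_\lambda^{\otimes n}(\omega)^p\big]\le\big[(1-\lambda/2)^p+(\lambda/2)^p\big]^n .$$

### 2. Gaussian states and Wick powers

Let $\Sigma=(I+O)/2$ if $O$ is a non-identity Pauli string, and $\Sigma=I$ otherwise. Let $d'$ be the rank of $\Sigma$, and let $g$ be a standard complex Gaussian vector in its range. Set
$$G=gg^\dagger,\qquad \varrho=(I-\Sigma+G)/d .$$
Then $\mathbb E\,G^{\otimes i}=i!\,\mathsf S_i$, where $\mathsf S_i$ projects onto the symmetric subspace of $(\operatorname{ran}\Sigma)^{\otimes i}$.

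A *positive polynomial* of degree at most $t$ is a function $y(g)=\sum_{i\le t}\mathcal M_i(G^{\otimes i})$ with every $\mathcal M_i$ completely positive. This class is closed under completely positive maps and under tensor products, where degrees add. The functions $G$, $\varrho$ and $\operatorname{tr}\varrho$ have degree one.

We view an operator $X$ on $m$ copies as the vector $d^{-m/2}\sum_{a,b}X_{ab}|a\rangle|b\rangle$. Each copy, and each of its qubits, then has a *ket leg* and a *bra leg*. Values of $y$ carry the ordinary Hilbert–Schmidt norm, and $\|\cdot\|$ denotes the resulting Hilbert-space norm on tensor products.

An *arc* $(i,j)$ joins the ket of copy $i$ to the bra of copy $j$, and is a *loop* if $i=j$. It carries the vector $|\Sigma\rangle=\mathbb E[g\otimes\bar g]/\sqrt d$. Since $\Sigma$ is an average of Pauli strings, $|\Sigma\rangle$ is an average of products of $n$ Bell pairs, each joining equal sites of the two copies. In particular its norm is at most one.

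A *matching* is a set of arcs that uses each leg at most once. Unused legs are *free*. The Wick powers $:\!G^{\otimes j}\!:$ are defined recursively by
$$G^{\otimes s}=\sum_M[M],\qquad [M]=|\Sigma\rangle^{\otimes M}\otimes{:\!G^{\otimes(s-|M|)}\!:}\,,\tag{S1}$$
where $M$ ranges over matchings and the Wick power occupies the free legs. By Wick's theorem [16], the expectation of a product containing a Wick power is the sum over pairings that join no two legs of that power.

### 3. A potential for learning trees with memory

For a positive polynomial $y$ and a polynomial $W(x)=\sum_jw_jx^j$, define
$$Z_j(y)=\big\|\mathbb E[y\otimes G^{\otimes j}]\big\|^2,\qquad\langle W\rangle_y=\sum_jw_jZ_j(y).$$
Inequalities between polynomials or power series in $x$ are meant coefficientwise.

Consider a node $v$ reached after $t$ copies. Let $\sigma_v(g)$ and $\tau_v$ be the unnormalized memory operators at $v$ when the input is $\varrho$ and $I/d$, respectively. The support of $\sigma_v(g)$ lies in that of $\tau_v$, and
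$$y_v=\tau_v^{-1/4}\sigma_v\tau_v^{-1/4}$$
is a positive polynomial of degree at most $t$.

**Lemma 1.** *If $v$ applies an instrument and has children $v'$, then $\sum_{v'}Z_j(y_{v'})\le Z_j(y_v)$ for every $j$.*

*Proof.* We have $Z_j(y_v)=Q\big(\mathbb E[\sigma_v\otimes(G/d)^{\otimes j}]\,\big\|\,\tau_v\otimes(I/d)^{\otimes j}\big)$. Apply Fact 1 to the channel that performs the instrument and records its outcome. ∎

The next lemma says that, whatever the memory holds, either the free kets or the free bras may be treated as maximally mixed. The price is a factor independent of $d$.

**Lemma 2.** *Let $y$ be a positive polynomial of degree at most $N$. There is a state $\phi$ on $j$ copies such that the reduced density operator of the vector $\mathbb E[y\otimes{:\!G^{\otimes j}\!:}]$ on its $2j$ legs is at most*
$$N^{2j}Z_0(y)\cdot\frac{\phi_{\rm ket}\otimes I_{\rm bra}+I_{\rm ket}\otimes\phi^T_{\rm bra}}{2d^j}.$$

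*Proof.* Define $\Xi(X)=\mathbb E[y\operatorname{tr}(X{:\!G^{\otimes j}\!:})]$. Wick's theorem gives
$$\mathbb E\big[G^{\otimes i}\operatorname{tr}(X{:\!G^{\otimes j}\!:})\big]=\frac{i!^2}{(i-j)!}\,\mathsf S_i(X\otimes I)\mathsf S_i$$
for $i\ge j$, and zero for $i<j$. So $\Xi$ is completely positive, and $Y=\Xi(I)$ satisfies $0\preceq Y\preceq N^j\,\mathbb Ey$. In particular $\|Y\|_2^2\le N^{2j}Z_0(y)$. We may assume $Y\ne0$.

Write $\Xi(X)=Y^{1/2}\Theta(X)Y^{1/2}$, with $\Theta$ completely positive and unital on the support of $Y$. The Cauchy–Schwarz and Kadison–Schwarz inequalities give
$$\|\Xi(X)\|_2^2=\operatorname{tr}[Y\Theta(X)Y\Theta(X)^\dagger]\le\tfrac12\operatorname{tr}[Y^2\Theta(XX^\dagger+X^\dagger X)]=\tfrac12\|Y\|_2^2\operatorname{tr}[\phi(XX^\dagger+X^\dagger X)],$$
where $\phi=\Theta^*(Y^2)/\|Y\|_2^2$ is a state. The quadratic form of the reduced density operator at the vector $X$ is $d^{-2j}\|\Xi(X^\dagger)\|_2^2$, so the claim follows. ∎

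## S3. Optimal Speedup in Estimating Moments

### 1. Lower bound without injection

**Theorem 2.** *There is an absolute constant $C$ such that, for $n\ge n_0(c_0)$ and all $\lambda\in(0,1)$,*
$$N_{\rm raw}(\lambda)\ge n^{-C}\exp\big[(3\lambda-160\lambda^{3/2})n\big].$$

The bound is trivial for $\lambda>1/2500$, so assume $\lambda\le1/2500$. Set
$$\kappa=e^{-3\lambda n/2},\qquad u=38\sqrt\lambda<1,\qquad K=e^{(2u\lambda+28\lambda^2)n},\qquad q=144\,n^4(n+2)^{10}K^2\kappa^2 .$$
Since $K^2\le e^{160\lambda^{3/2}n}$, it suffices to rule out protocols of cost $1\le N\le1/(50q)$. Fix such an $N$. Then $q\le1$ and $N\le\kappa^{-2}$. Let
$$W(x)=q+\frac1{1-qx}=1+q+\sum_{j\ge1}(qx)^j,$$
and let $W_m$ be the truncation of $W^m$ to degree $m$. Note that $W_mW_{m'}\le W_{m+m'}$.

**Lemma 3** (One round). *For every raw layer $\Lambda$ on $m$ copies and every positive polynomial $y$ of degree at most $N-m$,*
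$$\big\|\mathbb E\big[y\otimes\Lambda\big((d\varrho)^{\otimes m}\big)\big]\big\|^2\le(1+N/d)^{2m}\langle W_m\rangle_y .$$

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 2.* We compare $I/d$ with $\rho_\psi=(I-\Sigma+d'\psi)/d$, where $\psi$ is a Haar-random pure state in the range of $\Sigma$.

If $O$ is a non-identity Pauli string, the two values of $\operatorname{tr}(O\rho^k)$ are $0$ and $2^{-k}-d^{1-k}/2$. Otherwise the first value has modulus at most $1/d$, while the second has mean $\operatorname{tr}O/d$ and variance at most $1/d$. For large $n$, in both cases, the values differ by more than $2\epsilon$ with probability at least $0.99$. The leaf distributions $p_0,p_1$ of a successful protocol therefore satisfy $d_{\rm TV}\ge0.3$, and hence $\chi^2(p_1\|p_0)\ge0.36$.

Pad the protocol so that every path uses exactly $N$ copies. We claim that, at a node $v$ reached after $t$ copies,
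$$\sum_{\text{leaves }\ell\text{ below }v}Z_0(y_\ell)\le(1+N/d)^{2(N-t)}\langle W_{N-t}\rangle_{y_v}.\tag{S2}$$
This holds at the leaves, and Lemma 1 carries it through instruments, including the final discarding of the memory. Suppose $v$ appends $m$ copies. Since $\Lambda$ is unital, its child $v'$ has $y_{v'}=y_v\otimes\Lambda((d\varrho)^{\otimes m})/d^{m/2}$. For $j\le N-t-m$, Lemma 3 applied to $y_v\otimes(G/\sqrt d)^{\otimes j}$ gives
$$Z_j(y_{v'})\le(1+N/d)^{2m}\langle x^jW_m\rangle_{y_v}.$$
Together with $W_{N-t-m}W_m\le W_{N-t}$, this proves (S2) by induction.

At the root $y=1$, and $Z_j(1)=d^{-j}j!^2\binom{d'+j-1}{j}\le2^jj!$ for $j\le N\le d$. Since $W\le(1+q)/(1-qx)$, the coefficient of $x^j$ in $W_N$ is at most $e^{Nq}(2Nq)^j/j!$.

We can write $G=|g|^2\psi$ with $|g|$ independent of $\psi$ and $\mathbb E|g|^{2i}\ge d'^{\,i}$. Thus $\mathbb E\varrho^{\otimes N}\succeq\mathbb E\rho_\psi^{\otimes N}$, which gives $Z_0(y_\ell)\ge p_1(\ell)^2/p_0(\ell)$. Therefore
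$$1+\chi^2(p_1\|p_0)\le e^{2N^2/d}\,\frac{e^{Nq}}{1-4Nq}<1.2$$
for large $n$, a contradiction. ∎

It remains to prove Lemma 3. Call two distinct copies *adjacent* if some gate of $\Lambda$ touches both. This graph has maximum degree at most $n$. Call an arc *short* if it is a loop or joins adjacent copies.

Fix a set $S$ of $s\ge1$ copies, and a matching $A$ on $S$ made of short arcs that are not loops. Suppose the connected component $c$ of $S$ contains $\ell_c$ copies and $\alpha_c$ arcs of $A$, and define
$$E_A=\frac{3\lambda n}2\sum_c\max\{2(\ell_c-\alpha_c),\ell_c\}-28\lambda^2ns .$$
As a linear map on legs, $\Lambda=\bigotimes_b\Lambda_b$ factors over the gates $b$. Put $h_b=1-\Lambda_b^\dagger\Lambda_b$, and let $H$ be the sum of $h_b$ over the at most $ns$ gates that touch $S$. The $h_b$ commute, and
$$0\preceq h_b\preceq8\lambda,\qquad\Lambda^\dagger\Lambda\preceq e^{-H}.\tag{S3}$$
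For $T\subseteq S$, let $J_T$ project onto operators that act as the identity on the copies in $T$.

An *$A$-diagram* is a state on the legs of all $m$ copies, built from a matching $M$ on $S$ whose set of short arcs is exactly $A$. It is the tensor product of:

- the identity vector on each copy outside $S$;
- $n$ Bell pairs along each arc of $M$, joining equal sites;
- an arbitrary state on the free kets and the maximally mixed state on the free bras, or the reverse.

**Lemma 4.** *Every $A$-diagram $\omega$ satisfies*
$$\Pr_\omega[H\le E_A-u\lambda ns]\le e^{-u^2ns/160},\qquad\operatorname{tr}(\omega J_T)\le4^{-n|T|/3}.$$

*Proof.* By symmetry, assume that the free bras are maximally mixed. Call a set of qubits of $S$ *unlinked* if no Bell pair has both ends in it. The bras of an unlinked set are maximally mixed and in tensor product with its kets. On such a state, each qubit carries the identity Pauli with probability $1/4$, independently of the others. Every single qubit of $S$ is unlinked, because $M$ has no loops.

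Each qubit shares Bell pairs with at most two others. So $T$ contains an unlinked set of at least $n|T|/3$ qubits, which gives the second bound.

For the first bound, let $\pi_i$ project onto Pauli strings that are non-identity on qubit $i$, and let $\Omega_b=\sum_{i\in b}\pi_i$. The noise on qubit $i$ acts as $1-\lambda\pi_i$. Hence $\Lambda_b^\dagger\Lambda_b$ is a product of at most eight factors $1-\lambda\pi$, each with $\pi$ a projector. Telescoping twice gives
$$h_b\succeq2\lambda\big(\Omega_b+\mathcal U_b^\dagger\Omega_b\,\mathcal U_b\big)-28\lambda^2 .$$
Each qubit of $S$ contributes $3/4$ to the expectation of $\Omega_b$. For the second term there are three cases.

1. *Exactly one qubit $i$ of $b$ lies in $S$.* The map $\mathcal U_b$ fixes the identity, and $\Omega_b\succeq1$ on traceless operators. Hence $\mathcal U_b^\dagger\Omega_b\,\mathcal U_b\succeq\pi_i$, which has expectation $3/4$.
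2. *Two qubits of $b$ lie in $S$ and are unlinked.* The gate acts as $U$ on the kets and $\bar U$ on the bras. The bras stay maximally mixed and uncorrelated with the kets, so the expectation is $3/2$.
3. *Two qubits of $b$ lie in $S$ and share a Bell pair.* We use the lower bound $0$. The pair belongs to a short arc, so component $c$ contains at most $n\alpha_c$ such gates.

We obtain lower bounds $m_b$ on the expectations of $h_b$, with $\sum_bm_b\ge E_A$. They hold for every state of the free kets.

For concentration we use the colouring argument of Janson [17]. A gate has at most four legs, so the gates can be given five colours with no Bell pair joining two gates of the same colour. On one colour class, $\omega$ reduces to a state on the free kets, tensored with one state per gate on the remaining legs. The expectation of $\prod_be^{-5\theta h_b}$ over that class is therefore at most the product of the single-gate expectations, each maximized over the state of that gate's free kets.

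By Hoeffding's lemma and (S3), each such factor is at most $\exp(-5\theta m_b+200\theta^2\lambda^2)$ for $\theta>0$. Hölder's inequality over the five commuting classes gives
$$\operatorname{tr}(\omega e^{-\theta H})\le\exp(-\theta E_A+40\theta^2\lambda^2ns).$$
Markov's inequality with $\theta=u/(80\lambda)$ finishes the proof. ∎

*Proof of Lemma 3.* **Step 1: separating the active copies.** Let $\Delta=G-\Sigma$, and let $P$ project onto the traceless operators of one copy. Then $d\varrho=(\operatorname{tr}\varrho)I+P\Delta$, so
$$\mathbb E[y\otimes(d\varrho)^{\otimes m}]=\sum_{S\subseteq[m]}v_S,\qquad v_S=\mathbb E\big[y_S\otimes(P\Delta)^{\otimes S}\big],\qquad y_S=y\,(\operatorname{tr}\varrho)^{m-|S|}.$$
Identity factors on the copies outside $S$ are left implicit.

We have $\mathbb E[G^{\otimes i}\operatorname{tr}\varrho]=(1+i/d)\,\mathbb EG^{\otimes i}$, and the Hilbert–Schmidt norm is monotone on positive operators. Hence
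$$Z_j(y_S)\le(1+N/d)^{2m}Z_j(y)\qquad(j\le|S|).\tag{S4}$$

Suppose $S'$ contains a copy that is neither in $S$ nor adjacent to $S$. On that copy $\Lambda^\dagger\Lambda v_S$ is the identity and $v_{S'}$ is traceless, so $\Lambda v_S\perp\Lambda v_{S'}$. Thus only pairs in which each set lies in the closed neighbourhood of the other contribute. For these, with $\delta=1/(n+1)$, we use
$$2|\langle\Lambda v_S,\Lambda v_{S'}\rangle|\le\delta^{|S'|-|S|}\|\Lambda v_S\|^2+\delta^{|S|-|S'|}\|\Lambda v_{S'}\|^2 .$$
The sum of $\delta^{|S'|}$ over subsets of the closed neighbourhood of $S$ is at most $(1+\delta)^{(n+1)|S|}\le3^{|S|}$. It follows that
$$\Big\|\sum_S\Lambda v_S\Big\|^2\le\sum_S\big(3(n+1)\big)^{|S|}\|\Lambda v_S\|^2 .\tag{S5}$$

**Step 2: grouping by short arcs.** Fix $S$ of size $s\ge1$ and write $Z_j=Z_j(y_S)$. By (S1), every matching $A'$ on $S$ satisfies
$$\sum_{M\supseteq A'}[M]=|\Sigma\rangle^{\otimes A'}\otimes G^{\otimes(s-|A'|)}.\tag{S6}$$
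Inclusion–exclusion over loops shows that $\Delta^{\otimes S}$ is the sum of $[M]$ over loop-free $M$. So $\Delta^{\otimes S}=\sum_AR_A$, where $A$ ranges over loop-free matchings of short arcs, and $R_A$ sums the $[M]$ whose set of short arcs is exactly $A$.

There are at most $(n+2)^s$ matchings of short arcs. By inclusion–exclusion again, $R_A$ is a signed sum of the vectors (S6) over such matchings $A'\supseteq A$. Thus $z_A=P^{\otimes S}\,\mathbb E[y_S\otimes R_A]$ satisfies
$$v_S=\sum_Az_A,\qquad\|z_A\|^2\le(n+2)^{2s}\sum_{j\le s-|A|}Z_j .\tag{S7}$$

**Step 3: the weakly damped part of $z_A$.** Let $\Pi$ be the spectral projector of $H$ onto $(-\infty,E_A-2u\lambda ns]$. Fix a matching $M$ that appears in $R_A$, and put $j=s-|M|$.

Expand each $|\Sigma\rangle$ into Bell pairs. This writes $\mathbb E[y_S\otimes[M]]$ as an average of vectors $z$. By Lemma 2, the reduced density operator of each $z$ on the legs is at most $N^{2j}Z_0$ times an average of two $A$-diagrams. We claim that, for every $T\subseteq S$,
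$$\|\Pi J_Tz\|^2\le N^{2j}Z_0\,e^{-u^2ns/160}\le N^{2j}Z_0\,\kappa^{6s}.\tag{S8}$$
The second inequality holds because $u^2/160\ge9\lambda$. If $|T|>us/8$, the first follows from the second bound of Lemma 4, since $u<1$.

If $|T|\le us/8$, let $H'$ be the part of $H$ from gates that avoid $T$. It commutes with $H$ and $J_T$, and $H'\preceq H\preceq H'+u\lambda ns$. Let $\Pi'$ project onto $H'\le E_A-2u\lambda ns$. Then $\Pi J_T=\Pi J_T\Pi'$, and $H\le E_A-u\lambda ns$ on the range of $\Pi'$. The first bound of Lemma 4 now gives (S8).

We have $P^{\otimes S}=\sum_T(-1)^{|T|}J_T$. Each ket is either free or matched to one of $s$ bras, so $\sum_MN^{s-|M|}\le(N+s)^s\le(2N)^s$. The triangle inequality and $N\le\kappa^{-2}$ yield
$$\|\Pi z_A\|^2\le(4N)^{2s}\kappa^{6s}Z_0\le16^s\kappa^{2s}Z_0 .\tag{S9}$$

**Step 4: summing over components.** By (S3),
$$\|\Lambda z_A\|^2\le K^s\prod_c\kappa^{\max\{2(\ell_c-\alpha_c),\ell_c\}}\,\|z_A\|^2+\|\Pi z_A\|^2 .$$
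Define $w_\ell(x)=\sum_{j=0}^\ell\kappa^{\max\{2j,\ell,2\}}x^j$. A one-copy component has $\alpha_c=0$, so for all $j\le\ell_c-\alpha_c$,
$$\max\{2(\ell_c-\alpha_c),\ell_c\}\ge\max\{2j,\ell_c,2\}.$$
Also $\kappa^{2\ell}\le w_\ell(0)$. For $n\ge2$, the bounds (S7) and (S9) therefore give
$$\|\Lambda z_A\|^2\le\big(2K(n+2)^2\big)^s\Big\langle\prod_cw_{\ell_c}\Big\rangle_{y_S}.$$
Sum over the at most $(n+2)^s$ choices of $A$ by the triangle inequality, and apply (S4) and (S5). With $B=6K(n+2)^5$, the quantity in Lemma 3 is at most
$$(1+N/d)^{2m}\Big\langle\sum_S\prod_cB^{\ell_c}w_{\ell_c}\Big\rangle_y .$$

A given copy lies in at most $n^{2\ell}$ connected sets of size $\ell$, as one sees by walking around a spanning tree. Assigning each component to its smallest copy gives
$$\sum_S\prod_cB^{\ell_c}w_{\ell_c}\le\Big(1+\sum_{\ell\ge1}(n^2B)^\ell w_\ell\Big)^m .$$
Since $q=(2n^2B\kappa)^2\le1$, we have $(n^2B)^\ell\kappa^{\max\{2j,\ell,2\}}\le2^{-\ell}q^{\max\{j,1\}}$. The right side is therefore at most $W^m$. The left side has degree at most $m$, so it is at most $W_m$. ∎

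### 2. Lower bound with injection

For the rest of the paper, let $\eta\in(0,1)$ and
$$a=1-\eta,\qquad\gamma=\frac{1+a}{2a^2},\qquad\tilde\rho=\mathcal D_\eta^{\otimes n}(\rho).$$
Note that $\ln\gamma=3\eta/2+O(\eta^2)$. The lower bound rests on the familiar fragility of cat states.

**Theorem 3.** *For $n\ge2$, $N_{\rm inj}(\eta)\ge\gamma^{n-1}/3$.*

*Proof.* Let $x$ be a bit string with complement $\bar x$. Compare one of the cat states $(|x\rangle\pm|\bar x\rangle)/\sqrt2$ with the equal mixture of $|x\rangle$ and $|\bar x\rangle$. After noise, both states are diagonal in the basis formed by the two cat states and the remaining strings.

The mixture gives each cat state the same probability $p\ge\frac12(\frac{1+a}2)^n$. The pure input gives $p\pm a^n/2$, and all other probabilities agree. One copy thus has $\chi^2=a^{2n}/(2p)\le\gamma^{-n}$. Distinguishing the inputs requires $(1+\gamma^{-n})^N\ge13/9$, so $N\ge\gamma^n/3$.

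It remains to choose inputs whose moments differ by more than $2\epsilon$. Suppose $\operatorname{tr}O\ge c_0d$; the negative case is symmetric. Choose $x$ with $c'=(O_{xx}+O_{\bar x\bar x})/2\ge c_0$, and choose the sign so that the cat state has expectation at least $c'$. The mixture has moment $2^{1-k}c'$, so the gap is at least $c_0/2$.

If $O$ is a Pauli string, single-qubit rotations, which commute with the noise, turn it into a string of $Z$'s. For even weight, $x=0^n$ gives a gap of at least $1/2$. For odd weight, fix one qubit of the support to $|0\rangle$ and use the same construction on the other $n-1$ qubits. ∎

### 3. Moment estimation upper bound

**Theorem 4.** *For every $O$ with $\|O\|_\infty\le1$, every $k\ge2$, and all $\epsilon,\beta\in(0,1]$,*
$$N_{\rm inj}(\eta)\le\operatorname{poly}(n,k,1/\epsilon)\,\gamma_\beta^{\,n},\qquad\gamma_\beta=\gamma\,\frac{1+(\eta/2)^{1+\beta}}{[(1-3\eta/4)(1+\eta/2)]^\beta}\ \ge\gamma .$$
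*The polynomial does not depend on $\eta$, $\beta$ or $O$.*

An *estimator* $\hat X$ is a matrix whose entries are operators on a batch of copies of $\tilde\rho$. In this subsection $\mathbb E$ denotes the entrywise quantum expectation. Define the seminorm
$$\|\hat X\|_*=\big\|\mathbb E[\hat X^\dagger\hat X]\big\|_\infty^{1/2}.$$
Estimators on disjoint batches are *independent*, and their entries commute. All products below are of independent estimators. They serve only to define a single observable, which is measured at the end.

For independent $\hat X,\hat Y$, means multiply and $\mathbb E[\hat Y^\dagger\hat X^\dagger\hat X\hat Y]=\mathbb E[\hat Y^\dagger\,\mathbb E[\hat X^\dagger\hat X]\,\hat Y]$. So $\|\cdot\|_*$ is submultiplicative. In particular, if $\|\hat X_i-X_i\|_*\le\xi$ for constant matrices with $\|X_i\|_\infty\le1$, then
$$\|\hat X_1\cdots\hat X_M-X_1\cdots X_M\|_*\le(1+\xi)^M-1.\tag{S10}$$
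Also $\operatorname{tr}(\hat X|v\rangle\langle w|\hat Y)=\langle w|\hat Y\hat X|v\rangle$, where the trace is over matrix indices. A singular value decomposition of a constant matrix $Z$ then gives
$$\|\operatorname{tr}(\hat XZ\hat Y)\|_*\le\|Z\|_1\|\hat X\|_*\|\hat Y\|_* .\tag{S11}$$

We start from two single-copy estimators. The first is the swap $\hat S$ between the matrix index and the copy. It satisfies $\mathbb E\hat S=\tilde\rho$ and $\mathbb E[\hat SZ\hat S]=\operatorname{tr}(\tilde\rho Z)I$. The second is the noise-inverted swap,
$$\hat R=\Big[\tfrac12\Big(I\otimes I+a^{-1}\sum_{i=1}^3\sigma_i\otimes\sigma_i\Big)\Big]^{\otimes n},\qquad\mathbb E\hat R=\rho .$$
We first show that its second moment is dominated by a depolarized state.

**Lemma 5.** *Let $\Gamma=(1+\eta/2)\gamma$ and $\eta'=2\eta/(2+\eta)$. For all $n$-qubit states $\rho,\phi$ there is a state $\omega$ such that, for every $Z\succeq0$,*
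$$\operatorname{tr}\big(\phi\,\mathbb E[\hat RZ\hat R]\big)\le\Gamma^n\operatorname{tr}\big(Z\,\mathcal D_{\eta'}^{\otimes n}(\omega)\big).$$

*Proof.* The left side equals $\operatorname{tr}(Z\mathcal E)$, where $\mathcal E=\operatorname{tr}_2[\hat R(\phi\otimes\tilde\rho)\hat R]$. First take $n=1$, and let $\rho$ and $\phi$ have Bloch vectors $\vec r$ and $\vec f$. Multiplying out the Pauli matrices gives
$$4\mathcal E=\Big(\frac{1+3a^{-2}}2+(1-a^{-1})\,\vec r\cdot\vec f\Big)I+(1+a^{-1})\,\vec r\cdot\vec\sigma+\frac{1-a^{-2}}2\,\vec f\cdot\vec\sigma .$$
Put $\alpha=(a^{-1}+1)/2$, $\nu=(a^{-1}-1)/2$ and $\mu=\alpha\nu\ge\nu$. The spin-flipped state $\phi^\perp=\sigma_2\phi^T\sigma_2$ has Bloch vector $-\vec f$. Comparing coefficients shows that $\mathcal E=\Psi(\rho\otimes\phi^\perp)$, where
$$\Psi(X)=\Psi'(X)-\nu\operatorname{tr}[(I-\mathrm{SWAP})X]\,I,\qquad\Psi'(X)=\alpha\operatorname{tr}_2X+\mu\operatorname{tr}_1X+\mu\operatorname{tr}(X)\,I .$$
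By bilinearity, $\mathcal E=\Psi^{\otimes n}(\rho\otimes\phi^\perp)$ on $n$ qubits. Here $\phi^\perp=\sigma_2^{\otimes n}\phi^T\sigma_2^{\otimes n}$, which is again a state.

Both maps $\Psi_\pm=(\Psi'\pm\Psi)/2$ are completely positive, because $0\preceq\nu(I-\mathrm{SWAP})\preceq2\mu I$. Expanding $(\Psi_++\Psi_-)^{\otimes n}-(\Psi_+-\Psi_-)^{\otimes n}$ shows that $\Psi'^{\otimes n}-\Psi^{\otimes n}$ is completely positive.

Finally, $\alpha+3\mu=\Gamma$ and $2\mu/\Gamma=\eta'$. Hence $\Psi'=\Gamma\,\mathcal D_{\eta'}\circ\mathcal C$ for the channel $\mathcal C=(\alpha\operatorname{tr}_2+\mu\operatorname{tr}_1)/(\alpha+\mu)$. Take $\omega=\mathcal C^{\otimes n}(\rho\otimes\phi^\perp)$. ∎

With $Z=I$, Lemma 5 gives a cost $\Gamma^n\approx e^{2\eta n}$. A depolarized state has little weight on any small subspace, so we can gain a further factor by filtering onto the large eigenvalues of $\tilde\rho$.

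**Lemma 6** (Filter). *Let $\xi\in(0,1]$, $p=1-3\eta/4$ and $t=n\xi^{-2}p^{-n}$. There is an estimator $\hat F$, not depending on $\rho$, that uses $O(n^5\xi^{-6}\gamma^n)$ copies and has the following properties. Its mean $F$ satisfies $0\preceq F\preceq I$, and*
$$\|\hat F-F\|_*\le\xi,\qquad\|(I-F)\rho\|_\infty\le\xi,\qquad\|\hat F\hat R\|_*^2\le4n\xi^{-2}\gamma_\beta^{\,n}.$$
*Moreover, $\hat F^\dagger$ equals $\hat F$ up to a relabelling of copies.*

*Proof.* Let $r=\lceil8n^2t^2/\xi^2\rceil$ and $\theta=t/r\le1$. Define
$$\hat V=I-\prod_{i=1}^r(I-\theta\hat S_i),\qquad\hat F=\hat V_1\cdots\hat V_n .$$
Taking the adjoint only reverses the order of the copies. The number of copies is $nr=O(n^5\xi^{-6}p^{-2n})$. We have $p^{-2}\le\gamma$, because $(1+a)(1+3a)^2-32a^2=(1-a)^2(1+9a)\ge0$.

The means are $V=I-(I-\theta\tilde\rho)^r$ and $F=V^n$. As functions of $\tilde\rho$, they satisfy $0\preceq V\preceq\min\{1,t\tilde\rho\}$ and $I-F\preceq ne^{-t\tilde\rho}$.

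*Bias.* The error-free term of the noise gives $\tilde\rho\succeq p^n\rho\succeq p^n\rho^2$. Hence
$$\|(I-F)\rho\|_\infty^2\le p^{-n}\|(I-F)^2\tilde\rho\|_\infty\le p^{-n}n/t=\xi^2 .$$

*Fluctuations.* Let $Z\succeq0$ commute with $\tilde\rho$. Then
$$\mathbb E[(I-\theta\hat S)Z(I-\theta\hat S)]\preceq(I-\theta\tilde\rho)^2Z+\theta^2\operatorname{tr}(\tilde\rho Z)I .$$
Iterating this $r$ times and expanding $\hat V$ gives
$$\mathbb E[\hat V^\dagger Z\hat V]\preceq V^2Z+\delta\operatorname{tr}(\tilde\rho Z)I,\qquad\delta=(1+\theta^2)^r-1\le\frac{\xi^2}{4n^2}.\tag{S12}$$
Taking $Z=I$ shows that $\|\hat V-V\|_*\le\xi/(2n)$. Then (S10) gives $\|\hat F-F\|_*\le\xi$.

*Filtering.* Let $w=\operatorname{tr}(\tilde\rho V^2)\le1$. By (S12), for $x,x'\ge0$ one factor $\hat V$ maps $xV^2+x'I$ to at most $(x+x')V^2+\delta(xw+x')I$. Start from $(x,x')=(0,1)$. Induction shows that after $j\le n$ steps we have $x+x'\le(1+\delta)^j\le2$ and $x'\le w+3^{-j}$. Thus
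$$\mathbb E[\hat F^\dagger\hat F]\preceq2V^2+(w+3^{-n})I.\tag{S13}$$

By Fact 2, every output $\omega'$ of $\mathcal D_{\eta'}^{\otimes n}$ satisfies
$$\operatorname{tr}\omega'^{\,1+\beta}\le\vartheta^n,\qquad\vartheta=\frac{1+(\eta/2)^{1+\beta}}{(1+\eta/2)^{1+\beta}}.$$
Since $\eta'\le\eta$, the state $\tilde\rho$ is such an output. From $V^2\preceq(t\tilde\rho)^\beta$ and Hölder's inequality, we get $\operatorname{tr}(V^2\omega')\le t^\beta\vartheta^n$ for every such $\omega'$. In particular $w\le t^\beta\vartheta^n$. Lemma 5 and (S13) now give
$$\|\hat F\hat R\|_*^2\le\Gamma^n\big(3t^\beta\vartheta^n+3^{-n}\big)\le4n\xi^{-2}\gamma_\beta^{\,n},$$
where we used $\Gamma\vartheta p^{-\beta}=\gamma_\beta$ and $\Gamma/3\le\gamma_\beta$. ∎

*Proof of Theorem 4.* Set $L=\lceil4n/\epsilon\rceil$, $M=k+n$ and $\xi=\epsilon/(500L^2M)$.

*An estimator for $\rho$.* Let $\bar R$ be the average of $m=\lceil4n\xi^{-4}\gamma_\beta^{\,n}\rceil$ independent copies of $\hat R$. Cross terms vanish after centring, so
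$$\|\hat F(\bar R-\rho)\|_*^2\le\|\hat F\hat R\|_*^2/m\le\xi^2 .$$
Define $\hat X=\hat F_1\bar R\hat F_2$. Its mean $X=F\rho F$ is positive with trace at most one. Lemma 6 gives
$$\|X-\rho\|_\infty\le2\xi,\qquad\|\hat X-X\|_*\le\xi(1+\xi)+(1+\xi)^2-1\le5\xi .$$

*Removing the dimension factor.* The direct bound on the fluctuations of $\operatorname{tr}(O\hat X_1\cdots\hat X_k)$ contains a factor $d$. To cancel it, we insert $n$ factors whose means are close to one on the large eigenvalues of $X$. Let
$$\hat Y=I-\prod_{i=1}^L(I-\hat X_i),\qquad Y=\mathbb E\hat Y=I-(I-X)^L .$$
Then $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le L$. By (S10), both $\|\hat X-X\|_*$ and $\|\hat Y-Y\|_*$ are at most $\zeta=10L\xi=\epsilon/(50LM)$.

Using fresh batches for all factors, define
$$\hat T=\operatorname{tr}\big(O\hat X_1\cdots\hat X_k\hat Y_1\cdots\hat Y_n\big).$$
This operator acts on $\operatorname{poly}(n,k,1/\epsilon)\gamma_\beta^{\,n}$ copies and does not depend on $\rho$. The protocol measures $(\hat T+\hat T^\dagger)/2$ and outputs the result.

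*Bias.* The mean of the output is $\operatorname{tr}(OX^kY^n)$. In terms of the eigenvalues $x_i$ of $X$,
$$\|X^k(I-Y^n)\|_1\le n\sum_ix_i^2(1-x_i)^L\le n/L\le\epsilon/4 .$$
Since $k\ge2$, each term in the telescoping sum for $X^k-\rho^k$ keeps a factor of trace norm at most one. So $\|X^k-\rho^k\|_1\le2k\xi$, and the total bias is at most $\epsilon/2$.

*Variance.* Write each of the $M$ factors of $\hat T$ as its mean plus a fluctuation, and expand. A term with $j$ fluctuations, where $1\le j<M$, contains a mean of trace norm at most $L$. By (S11) its seminorm is at most $L\zeta^j$. For the single term with $M$ fluctuations, (S11) with $Z=I$ gives the bound $2^n\zeta^{k+n}\le\zeta$. Hence
$$\|\hat T-\mathbb E\hat T\|_*\le L\big((1+\zeta)^M-1\big)+\zeta\le\epsilon/10 .$$
The same bound holds for $\hat T^\dagger$, because $\hat X^\dagger$ and $\hat Y^\dagger$ equal $\hat X$ and $\hat Y$ up to a relabelling of copies. The output therefore has standard deviation at most $\epsilon/10$. By Chebyshev's inequality it lies within $\epsilon$ of $\operatorname{tr}(O\rho^k)$ with probability at least $24/25$. ∎

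### 4. Exponential speedup

Combining these bounds gives the formal version of Theorem 1. Write $\omega(x)=\ln\ln(1/x)/\ln(1/x)$.

**Theorem 5.** *Fix $k\ge2$, $c_0\in(0,1]$ and $0<\epsilon\le c_02^{-k-2}$. For every admissible $O$, all sufficiently small $\lambda,\eta>0$ and all $n\ge n_0(c_0)$,*
$$\ln N_{\rm inj}(\eta)=\big(\tfrac32+O(\omega(\eta))\big)\eta n+O(\log n),$$
$$\ln N_{\rm raw}(\lambda)=\big(3+O(\omega(\lambda))\big)\lambda n+O(\log n).$$
*Consequently, for every $c\in(0,2)$ there is $\lambda_c>0$ such that, whenever $\lambda\le\lambda_c$ and $\eta\le c\lambda$,*
$$\frac{N_{\rm raw}(\lambda)}{N_{\rm inj}(\eta)}\ge\frac{e^{(2-c)\lambda n}}{\operatorname{poly}(n)} .$$
*Conversely, for every $n$ and all $\lambda,\eta\in(0,1)$ with $\eta\ge2\lambda-\lambda^2$, we have $N_{\rm raw}(\lambda)\le N_{\rm inj}(\eta)$.*

*Proof.* We have
$$\ln\gamma_\beta\le\frac{3\eta}2+\frac{\beta\eta}4+\Big(\frac\eta2\Big)^{1+\beta}+O(\eta^2).$$
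Take $\beta=\omega(\eta)$, so that $\eta^\beta=1/\ln(1/\eta)$. Theorems 3 and 4 then give the first formula.

The function $N_{\rm inj}$ is nondecreasing in $\eta$, since a learner can add noise. A raw learner that uses identity gates receives copies depolarized at rate $2\lambda-\lambda^2$. Hence $N_{\rm raw}(\lambda)\le N_{\rm inj}(2\lambda-\lambda^2)$. This proves the converse statement and the upper bound in the second formula. Theorem 2 supplies the matching lower bound.

Finally, for $\eta\le c\lambda$ the difference of the exponents is at least $\big(\tfrac32(2-c)-O(\omega(\lambda))\big)\lambda n-O(\log n)$. The coefficient exceeds $2-c$ for small $\lambda$. ∎

## References

1. I. Kannan, H. Putterman and J. Cotler, *Fault-tolerant quantum processing of physical experiments*, arXiv:2605.02057.
2. M. Christandl, O. Fawzi and A. Goswami, *Fault-tolerant quantum input/output*, IEEE Trans. Inf. Theory **72**, 3098 (2026).
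3. Z. He, Q. T. Nguyen and C. A. Pattison, arXiv:2508.08246.
4. J. Cotler, W. Gong and I. Kannan, *Noisy quantum learning theory*, arXiv:2512.10929.
5. W. Li, Q. Ye and D.-L. Deng, *Absence and presence of noise-robust quantum learning advantage*, arXiv:2612.11662.
6. S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.
7. Y. Tao and H. Shen, *Structural lower bounds for quantum property estimation with persistent memory*, arXiv:2611.05792.
8. B. Zhao et al., *Retrieving non-linear features from noisy quantum states*, arXiv:2309.11403.
9. W. J. Huggins et al., *Virtual distillation for quantum error mitigation*, Phys. Rev. X **11**, 041036 (2021).
10. K. Tsubouchi, T. Sagawa and N. Yoshioka, *Universal cost bound of quantum error mitigation based on quantum estimation theory*, arXiv:2208.09385.
11. R. Takagi, H. Tajima and M. Gu, *Universal sampling lower bounds for quantum error mitigation*, arXiv:2208.09178.
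12. F. Wei et al., *Realizing non-physical actions through Hermitian-preserving map exponentiation*, arXiv:2308.07956.
13. S. Lloyd, M. Mohseni and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).
14. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, *On quantum Rényi entropies: a new generalization and some properties*, J. Math. Phys. **54**, 122203 (2013).
15. C. King, *Additivity for unital qubit channels*, J. Math. Phys. **43**, 4641 (2002).
16. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
17. S. Janson, *Large deviations for sums of partly dependent random variables*, Random Structures & Algorithms **24**, 234 (2004).
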